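# On a short proof of convergence for perturbed quadratic functionals with constraints

Claude

*Autonomous unpublished manuscript*

We consider uniformly bounded, uniformly positive quadratic forms $\langle A_nx,x\rangle$ on a Banach space, minimized under the constraint $\|Sx-y\|\le\varepsilon$, where $S$ is a bounded linear map onto $R^m$ and $\varepsilon>0$. Pedemonte proved that values, multipliers and (weakly) optimal solutions converge if $A_n^{-1}$ converges weakly to $A_0^{-1}$ at each point of the range of $S^*$. We derive this theorem and its strong version from a single estimate, without extracting subsequences. We also show that the hypothesis is necessary if solutions and multipliers are to converge for every $y$, and we obtain error bounds uniform in $\varepsilon\ge0$.

## Introduction

We study the convergence theorem of Pedemonte ([9], theorem 1) for quadratic forms minimized under the constraint $\|Sx-y\|\le\varepsilon$, $\varepsilon>0$. It extends results obtained in [8] for the affine constraint $Sx=y$. Its hypothesis involves only an $m$-dimensional space of data, and so asks less than G-convergence of the operators.

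The proof in [9], the only one we know in the literature, proceeds by compactness. Solutions and multipliers are first bounded by means of the Kuhn–Tucker theorem, and convergent subsequences are extracted. The optimality system is then split into seven terms and passed to the limit. Finally, uniqueness of the multiplier, proved by a discussion of cases, gives convergence of the whole sequence.

In the first section we replace these steps by one comparison. The $n$-th optimal solution $x_n$ is compared with $w_n=A_n^{-1}A_0x_0$, which converges to $x_0$ by the hypothesis itself. Adding two variational inequalities shows that the $m$-vector $S(w_n-x_0)$ controls both $x_n-w_n$ and the error in the multiplier. Theorems 1 and 2 of [9] follow at once, under their original assumptions.

In the second section we reverse the argument. For a fixed $\varepsilon>0$, the hypothesis turns out to be necessary for the joint convergence of solutions and multipliers for every $y$.

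In the third section we read off error estimates from the same inequality. They hold for all $\varepsilon\ge0$, and they improve from $\sqrt\varepsilon$ to $\varepsilon$ the rate given in [9] for the solutions as $\varepsilon\to0$.

The ingredients are classical, and our contribution is their combination in this problem. Adding two variational inequalities is the usual stability argument of that theory [6]; for perturbed quadratic programs see Daniel [4]. The sequence $A_n^{-1}A_0x$ is the standard test sequence of G-convergence and homogenization (see [7], [10], and [2] for variational inequalities). Estimating a multiplier through a lower bound for the adjoint of the constraint operator is familiar from Brezzi [3]. Related finite dimensional problems with a ball constraint are treated in [5] and [11].

## Notations, problem and assumptions

The setting is that of [9]. Let $X$ be a real reflexive Banach space, and let $S:X\to R^m$ be linear, bounded and onto, with adjoint $S^*$. Let $A_n:X\to X^*$, $n=0,1,2,\dots$, be bounded linear symmetric operators, and put $f_n(x)=\langle A_nx,x\rangle$. We suppose that, for some positive constants $\bar\alpha$ and $\omega$,

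$$\bar\alpha\|x\|^2\le f_n(x)\le\omega\|x\|^2\qquad\text{for all } n \text{ and all } x\in X. \tag{1}$$

The space $R^m$ carries its euclidean structure. The arrows $\rightharpoonup$ and $\to$ stand for weak and strong convergence.

For $y\in R^m$ and $\varepsilon\ge0$, call $x$ feasible if

$$\|Sx-y\|\le\varepsilon. \tag{2}$$

The $n$-th problem is to minimize $f_n$ over the feasible points. We write $x_n$ for its solution and $v_n=f_n(x_n)$ for its value. Except in section 3 we take $\varepsilon>0$.

## Standard results

By (1), $\langle A_nx,z\rangle$ is a scalar product on $X$ whose norm is equivalent to the given one. Hence $A_n$ is an isomorphism, by the Riesz theorem. The Cauchy–Schwarz inequality gives $\langle A_nx,z\rangle^2\le f_n(x)\,\omega\|z\|^2$ for all $z$, that is

$$\|A_nx\|^2\le\omega f_n(x). \tag{3}$$

Since $S$ is onto, $S^*$ is injective on the finite dimensional space $R^m$. So there is $c>0$ with

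$$c\|p\|^2\le\|S^*p\|^2\qquad\text{for all } p\in R^m. \tag{4}$$

The feasible set is nonempty, closed and convex. By the projection theorem in Hilbert space, $x_n$ exists, is unique, and satisfies

$$\langle A_nx_n,\,x-x_n\rangle\ge0\qquad\text{for every feasible } x. \tag{5}$$

The multipliers are defined by the usual rule [1]. Let $f$, $g$ be convex and continuously differentiable, with $g$ negative somewhere. Then a point $x$ with $g(x)\le0$ minimizes $f$ on $\{g\le0\}$ if and only if $f'(x)+\lambda g'(x)=0$ and $\lambda g(x)=0$ for some $\lambda\ge0$.

For $\varepsilon>0$ the rule applies to $g(x)=\|Sx-y\|^2-\varepsilon^2$, because $S$ is onto. Thus $x_n$ is characterized, among feasible points, by the existence of $\lambda_n\ge0$ such that

$$A_nx_n=\lambda_nS^*(y-Sx_n),\qquad \lambda_n\|y-Sx_n\|=\lambda_n\varepsilon. \tag{6}$$

In terms of the vector $p_n=\lambda_n(y-Sx_n)$ this reads

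$$A_nx_n=S^*p_n,\qquad \|p_n\|=\varepsilon\lambda_n. \tag{7}$$

In particular $p_n$, and with it $\lambda_n$, is uniquely determined.

## 1. Convergence of solutions, multipliers and values

In this section we prove the weak and the strong convergence theorem. Both rest on the following estimate, in which

$$w_n=A_n^{-1}A_0x_0,\qquad \delta_n=\|S(w_n-x_0)\|,\qquad M=\sqrt{\omega/(\bar\alpha c)}.$$

**LEMMA 1.** *For every $n$,*

$$\|p_n-p_0\|\le\frac{\omega}{c}\,\delta_n,\qquad \|x_n-w_n\|\le M\delta_n. \tag{8}$$

*Proof.* Put $e=x_n-w_n$ and $d=p_n-p_0$, so that $A_ne=A_nx_n-A_0x_0=S^*d$. Take $x=x_0$ in (5) for the $n$-th problem, take $x=x_n$ in (5) for the $0$-th problem, and add. The result is $\langle A_ne,x_n\rangle\le\langle A_ne,x_0\rangle$. Together with (4) and (3) this gives

$$\frac c\omega\|d\|^2\le f_n(e)=\langle A_ne,\,x_n-w_n\rangle\le\langle A_ne,\,x_0-w_n\rangle=\langle d,\,S(x_0-w_n)\rangle\le\|d\|\,\delta_n. \tag{9}$$

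Hence $\|d\|\le\omega\delta_n/c$, and then $\bar\alpha\|e\|^2\le f_n(e)\le\omega\delta_n^2/c$, q.e.d. ∎

**THEOREM 1** ([9], theorem 1). *Let $\varepsilon>0$ and suppose that*

$$A_n^{-1}u\rightharpoonup A_0^{-1}u\qquad\text{for all } u\in S^*(R^m). \tag{10}$$

*Then, for every $y\in R^m$,*

$$v_n\to v_0, \tag{11}$$

$$\lambda_n\to\lambda_0, \tag{12}$$

$$x_n\rightharpoonup x_0. \tag{13}$$

*Proof.* Condition (10) at $u=A_0x_0=S^*p_0$ says that $w_n\rightharpoonup x_0$. Since $S$ takes values in $R^m$, it follows that $\delta_n\to0$. By lemma 1, $x_n-w_n\to0$ and $p_n\to p_0$. The first of these limits gives (13). By (7) we then have

$$\lambda_n=\|p_n\|/\varepsilon\to\lambda_0,\qquad v_n=\langle p_n,Sx_n\rangle\to\langle p_0,Sx_0\rangle=v_0,$$

q.e.d. ∎

**THEOREM 2** ([9], theorem 2). *Let $\varepsilon>0$ and suppose that*

$$A_n^{-1}u\to A_0^{-1}u\qquad\text{for all } u\in S^*(R^m). \tag{14}$$

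*Then $x_n\to x_0$ for every $y\in R^m$.*

*Proof.* Now $w_n\to x_0$, while $x_n-w_n\to0$ as before, q.e.d. ∎

**REMARK.** The choice of $w_n$ has a simple meaning. By (6), $w_n$ is the exact solution of the $n$-th problem when $y$ is replaced by $y+S(w_n-x_0)$, and its multiplier is $\lambda_0$. A weak perturbation of the operator is thereby traded for a small displacement of the point $y$ in $R^m$.

The following example shows that under (10) no norm estimate of $x_n-x_0$ could take the place of lemma 1.

**EXAMPLE.** Let $X=L^2(0,1)$, $Sx=\int_0^1x\,dt$ and $y>\varepsilon$. For $n\ge0$ let $(A_nx)(t)=x(t)/(2+\sin2\pi nt)$. Then (1) and (10) hold, and (6) is satisfied by

$$x_n(t)=(y-\varepsilon)\left(1+\tfrac12\sin2\pi nt\right),\qquad\lambda_n=\frac{y-\varepsilon}{2\varepsilon}.$$

Here $x_n=w_n$, whereas $\|x_n-x_0\|$ is a positive constant for $n\ge1$.

## 2. Necessity of the convergence conditions

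The proof of theorem 1 used (10) at one point $u$ only. This leads to a converse.

**PROPOSITION 1.** *Fix $\varepsilon>0$.*

(i) *For a given $y$, (12) and (13) both hold if and only if $w_n\rightharpoonup x_0$.*

(ii) *They both hold for every $y$ if and only if (10) holds.*

*The same is true with strong convergence in place of weak convergence, and (14) in place of (10).*

*Proof.* Sufficiency was shown in the proofs of theorems 1 and 2. Conversely, (12) and (13) imply $p_n=\lambda_n(y-Sx_n)\to p_0$. By (1),

$$\bar\alpha\|x_n-w_n\|\le\|A_n(x_n-w_n)\|=\|S^*(p_n-p_0)\|\to0.$$

So $w_n$ converges to $x_0$ in the same sense as $x_n$ does. This proves (i) and its strong version.

For (ii), let $u=S^*p$ with $p\ne0$, the case $p=0$ being trivial. Put

$$x=A_0^{-1}u,\qquad y=Sx+\varepsilon p/\|p\|,\qquad\lambda=\|p\|/\varepsilon.$$

Then $x$ is feasible, and $x$, $\lambda$ satisfy (6) with $n=0$. For this $y$ we therefore have $x_0=A_0^{-1}u$ and $w_n=A_n^{-1}u$, and (i) applies, q.e.d. ∎

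## 3. Error estimates

We now fix $y$, allow any $\varepsilon\ge0$, and write $x_n(\varepsilon)$, $p_n(\varepsilon)$, $v_n(\varepsilon)$ when needed.

If $\varepsilon=0$, (5) shows that $A_nx_n$ vanishes on the kernel of $S$. Hence $A_nx_n=S^*p_n$ for a unique $p_n\in R^m$. The proof of lemma 1 used no properties of $x_n$ and $p_n$ besides this equation, feasibility and (5). So the lemma holds for all $\varepsilon\ge0$.

Following [9], we measure the perturbation by

$$q_n=\sup\left\{\|A_n^{-1}S^*p-A_0^{-1}S^*p\| : \|p\|\le\omega\|y\|/c\right\}.$$

Under (14) we have $q_n\to0$, as one sees by expanding $p$ in a basis of $R^m$.

**THEOREM 3.** *For every $n$ and every $\varepsilon\ge0$,*

$$\|x_n(\varepsilon)-x_0(\varepsilon)\|\le(1+M\|S\|)\,q_n,\qquad |v_n(\varepsilon)-v_0(\varepsilon)|\le\frac{2\omega}{c}\,\|y\|\,\|S\|\,q_n.$$

*Proof.* We may take $\varepsilon\le\|y\|$, since otherwise every $x_n$ is zero. We have $\langle p_n,y-Sx_n\rangle=\varepsilon\|p_n\|$, by (6) and (7) if $\varepsilon>0$ and trivially if $\varepsilon=0$. Therefore

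$$v_n=\langle p_n,Sx_n\rangle=\langle p_n,y\rangle-\varepsilon\|p_n\|. \tag{15}$$

By (4), (3) and (15), $c\|p_0\|^2\le\omega v_0\le\omega\|p_0\|\,\|y\|$. Thus $p_0$ is admissible in the definition of $q_n$, which gives $\|w_n-x_0\|\le q_n$ and $\delta_n\le\|S\|q_n$.

The first estimate now follows from (8) and the triangle inequality. The second follows from (8) as well, because (15) yields $|v_n-v_0|\le2\|y\|\,\|p_n-p_0\|$, q.e.d. ∎

In [9], bounds in terms of $q_n$ are given for $\varepsilon=0$ only (theorem 4). For $\varepsilon>0$, theorem 5 of that paper assumes strong pointwise convergence of $A_n$ on all of $X$.

Our last estimate concerns the relaxation of the affine constraint.

**THEOREM 4.** *For every $n$ and every $\varepsilon\ge0$,*

$$\|x_n(\varepsilon)-x_n(0)\|\le M\varepsilon.$$

*Proof.* Put $e=x_n(\varepsilon)-x_n(0)$ and $d=p_n(\varepsilon)-p_n(0)$. Then $A_ne=S^*d$, and $\|Se\|\le\varepsilon$ by (2). By (4) and (3),

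$$\frac c\omega\|d\|^2\le f_n(e)=\langle d,Se\rangle\le\|d\|\,\varepsilon.$$

This is (9) with $\varepsilon$ in place of $\delta_n$, and we conclude as in lemma 1, q.e.d. ∎

**REMARK.** Theorem 6 of [9] bounds the same quantity by a multiple of $\sqrt\varepsilon$. The bound $M\varepsilon$ is attained for $X=R$, $S=A_n=1$, $\bar\alpha=\omega=c=1$ and $y>\varepsilon$, since then $x_n(\varepsilon)=y-\varepsilon$.
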